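# Statistical and computational limits of validating a ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the isotonic crowdsourcing model, $n$ experts answer $d$ questions, and the columns of the mean matrix are non-increasing up to an unknown permutation of the experts. This permutation can be estimated in polynomial time at the minimax rate $n+n^{2/3}\sqrt d$ in squared Frobenius loss. We study the problem of testing whether a ranking, fixed in advance, is exactly correct, from one binary observation per entry. We prove that the smallest detectable loss is $n+\min(n^{1/3}d^{2/3},n^{2/3}\sqrt d)$. Polynomials of polylogarithmic degree need an additional term $n^{11/20}\sqrt d$, and we give a polynomial-time test that matches this lower bound. All rates are up to polylogarithmic factors. In the low-degree sense, validation thus has a computational-statistical gap exactly when $n^{9/10}\ll d\ll n^{13/10}$, although estimation has none. For $n=d$, the statistical rate is $n$ and the computational rate is $n^{21/20}$.

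## 1 Introduction

### 1.1 Ranking and validation problems.

Suppose that $n$ experts come with a ranking, based for instance on their past work. They then answer $d$ new questions. How wrong must the ranking be for the answers to refute it?

We observe independent variables $Y_{i,k}\in\{-1,1\}$, where $Y_{i,k}=1$ means that expert $i$ answers question $k$ correctly. The matrix $M=\mathbb E[Y]\in[0,1]^{n\times d}$ is unknown.

#### 1.1.1 Literature review.

The isotonic model of Flammarion, Mao and Rigollet [5] assumes only that the rows of $M$ are totally ordered coordinatewise. The survey of Carpentier and Verzelen [3] contrasts two problems in this model. The rates below are squared Frobenius distances, up to logarithms.

- *Estimation.* The minimax risk for the permutation is $n+n^{2/3}\sqrt d$. Pilliat, Carpentier and Verzelen [14] attain it in polynomial time.
- *Detection.* For testing $M=0$, the optimal separation is $\sqrt{nd}/(n\wedge d)^{1/4}$, whereas low-degree (LD) polynomials need $\sqrt{nd}$ [3, Section 3].

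The detection problem makes no reference to a ranking. We ask how far these two results extend to the hypothesis that a given ranking is right. We know of no earlier rate for this problem.

The closest work concerns tests of monotonicity for a single signal [1, 7] and tests between convex cones [16]. In particular, Juditsky and Nemirovski [7] show that testing the monotonicity of a Hölder function is nearly as hard as estimating it. In permutation-based models, Mao, Pananjady and Wainwright [11] test the order of two monotone rows. Rastogi et al. [15] study two-sample tests for pairwise comparisons.

#### 1.1.2 Validation in the isotonic model.

Let $\mathbb C_{\rm iso}$ be the set of matrices in $[0,1]^{n\times d}$ with non-increasing columns, and let $\overline{\mathbb C}_{\rm iso}$ be the set of their row permutations. For $M\in\overline{\mathbb C}_{\rm iso}$, let $M^\downarrow\in\mathbb C_{\rm iso}$ be its sorted version.

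We label the experts according to the proposed ranking, which must not depend on $Y$. The loss of this ranking, in the sense of [3, 14], is
$$L(M)=\|M-M^\downarrow\|_F^2 .$$
We test $L(M)=0$ against $L(M)\ge\rho$. As in [3], a real-valued statistic $f$ is assessed by its quadratic risk
$$\mathcal R(f,\rho)=\sup_{M\in\mathbb C_{\rm iso}}\mathbb E_M[f^2]\ \vee\sup_{M\in\overline{\mathbb C}_{\rm iso}:\,L(M)\ge\rho}\mathbb E_M[(f-1)^2].$$
For a test, this is the larger of the two error probabilities. The constant $f=1/2$ has risk $1/4$.

### 1.2 Separation rates and computational-statistical gaps.

Define
$$\rho_{\rm stat}=n+\big(n^{1/3}d^{2/3}\wedge n^{2/3}\sqrt d\big),\qquad \rho_{\rm comp}=\rho_{\rm stat}+n^{11/20}\sqrt d .$$
For all large $n$ and all $d$, we prove the following, up to powers of $\log(nd)$.

- The minimax separation is $\rho_{\rm stat}$.
- A polynomial-time test achieves $\rho_{\rm comp}$, and no polynomial of polylogarithmic degree does better.

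Hence the absence of a gap in [3, 14] does not carry over from finding a ranking to checking one. Moreover, for $d\ge n^2$, checking a ranking is statistically no easier than finding it.

As in [3], computational lower bounds are proved in the LD model [8]. They are unconditional statements about polynomials. For general algorithms they are only evidence of hardness, and the general low-degree conjecture has counterexamples [12].

### 1.3 Notation and organization.

We write $M_i$ for the $i$-th row of $M$ and $\overline M_P$ for the average of the rows in a set $P$. Inequalities between vectors are coordinatewise. The Euclidean norm restricted to a set $Q$ of columns is $\|\cdot\|_Q$. For a finite real sequence $x$, $\delta(x)$ is its Euclidean distance to the non-increasing sequences.

The letters $c,C,n_0$ denote positive numerical constants. We write $u\lesssim v$ when $u\le C\log^C(nd)\,v$. Note that $\sqrt{nd}\le\rho_{\rm stat}$.

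Section 2 reduces the loss to disjoint inverted pairs. Section 3 presents the tests and then the lower bounds. All proofs are in the appendix.

## 2 From the ranking loss to inverted pairs

A pair $i<j$ is *inverted* if $M_j\ge M_i$. Its *weight* is $\|M_j-M_i\|^2$.

**Lemma 2.1.** *Let $M\in\overline{\mathbb C}_{\rm iso}$. Every collection of disjoint inverted pairs has total weight at most $2L(M)$. Some such collection has total weight at least $L(M)/8$.*

Matchings of violated pairs are a standard tool in monotonicity testing, see e.g. [2]. Here all columns share one order, so a single matching serves all of them.

Two rows with indistinguishable sums can differ substantially on a small set of columns. A test must therefore restrict attention to few columns, and it must pool evidence over many pairs.

## 3 Validating a ranking

### 3.1 Tests and upper bounds.

Put $\tau=\sqrt{C_0\log(nd)}$, where $C_0$ is a large constant. Extend the matrices by $M_i=Y_i=\mathbf 1$ for $i\le0$ and $M_i=Y_i=\mathbf 0$ for $i>n$.

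The tests consist of $O(\log(nd))$ *runs*, one for each choice of:

- a level $\lambda\in\{1,\frac12,\frac14,\dots\}\cap[d^{-1/2},1]$;
- an offset $a\in\{0,1,2\}$;
- an orientation, meaning that the data are either $Y$ or the reflected matrix $(\mathbf 1-Y_{n+1-i})_i$.

We describe one run. Set
$$\mu=\lambda/32,\qquad N=\lceil(4\tau/\mu)^2\rceil,\qquad H=3N .$$

#### 3.1.1 Selecting rows and columns.

Rows congruent to $a$ modulo $3$ are *pilot rows*, and the others are *main rows*. The two main rows that follow a pilot row are *twins*. A *block* is an interval $a+[uH,(u+1)H)$ with $u\in\mathbb Z$.

A *window* is an interval $W=a+[uh,(u+1)h)$ that meets $[n]$. Here $h=2^tH$ for an integer $t\ge0$, with $t=0$ or $h<2n$. If $h<n$, the *parent* of $W$ is the window of length $2h$ that contains it. Let $W^-$ be the interval of length $h$ just before $W$. Let $W^*$ be $W$ extended by $7h$ rows on each side.

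Let $\beta^-_W$ and $\beta_W^+$ be the averages of $Y$ over the pilot rows of the blocks just before and just after $W^*$. Define
$$\Delta_W=\beta_W^--\beta_W^+,\qquad \mathrm{Act}(W)=\{k:\Delta_{W,k}>2\mu\}.$$
Selecting columns through such envelopes is an idea from [10, 14].

A *cell* is a pair $(W,Q)$ with $Q\neq\emptyset$, of one of two kinds.

- *Steep:* $|W|=H$ and $Q=\mathrm{Act}(W)$.
- *Flat:* $|W|<n$ and $Q=\mathrm{Act}(\text{parent of }W)\setminus \mathrm{Act}(W)$.

If $|W|\ge n$, then $\mathrm{Act}(W)=[d]$. Hence every entry of $[n]\times[d]$ lies in $W\times Q$ for some cell. The set $Q$ depends only on pilot rows outside $W^*$.

For a cell and $i\in W^*$, let
$$z_i=|Q|^{-1/2}\sum_{k\in Q}Y_{i,k}.$$
We attach to the cell a set $F$ of main rows.

- For a steep cell, $F$ consists of the main rows of $W$ and of the six preceding blocks.
- For a flat cell, let $i_0$ be the first row of $W^-$. Let $i_1$ be the last pilot row of $W$ with $z_{i_1}\ge z_{i_0}-6\tau$. Then $F$ consists of the main rows between $i_0$ and $i_1$. If there is no such $i_1$, the cell is *void*.

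A *family* is either a single steep cell, with $q=|Q|$, or the set of all non-void flat cells with a given length $h$ and with $|Q|\in[q,2q)$ for a given power of two $q$. We write $m$ for the number of cells in a family.

The families and the sets $F$ depend only on the pilot rows. Within a family, each row lies in at most two sets $F$.

#### 3.1.2 The statistics.

The noise variances are unknown. For a non-void cell, we estimate their contribution by
$$\widehat V=|Q|^{-1}\sum_{\text{twins }\{i,i+1\}\subset F}\|Y_i-Y_{i+1}\|_Q^2 .$$

For a non-void flat cell, call a block *complete* if all its main rows lie in $F$. A *pairing* consists of a perfect matching of the main rows of each complete block. It defines a matrix $X$ with one row $X_e=(Y_{i,k}-Y_{j,k})_{k\in Q}$ for each pair $e=\{i,j\}$. Let
$$\Phi(X)=\sum_{e\ne e'}\sum_{k\ne k'}X_{e,k}X_{e,k'}X_{e',k}X_{e',k'} .$$
This is a signed count of four-cycles, as used for networks in [6]. It does not depend on the signs of the rows of $X$. Let $U$ be the average of $\Phi(X)$ over all pairings. Each term involves only two pairs, so $U$ is computable in polynomial time.

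A *segment* is an arithmetic progression of $N$ rows with step $3$, contained in $[-20(n+H),20(n+H)]$. Consider the following checks.

- **(C1)** $\overline Y_{P'}\le\overline Y_P+\mu/2$ whenever the segment $P$ lies entirely before the segment $P'$.
- **(C2)** $z_j\le z_i+2\tau$ for every cell and all $i<j$ in $W^*$.
- **(C3)** $\sum_{\rm cells}[\delta^2(z_F)-\widehat V]\le\tau^5\sqrt{mh}$ for every family.
- **(C4)** $N^{-2}\sum_{(j,k)\in S\times T}(Y_{j,k}-\beta^-_{W,k})\le\mu$ for every flat cell and all $S\subset W$, $T\subset Q$ of size $N$.
- **(C5)** $\sum_{\rm cells}U\le\tau^{10}(\sqrt m\,hq+mq/\lambda^2)$ for every family of flat cells.

The test $f_{\rm scan}$ equals $1$ if one of (C1)–(C4) fails in some run, and $0$ otherwise. The test $f_{\rm poly}$ uses (C5) in place of the exhaustive scan (C4). It runs in time polynomial in $nd$.

**Theorem 3.1 (Upper bounds).** *For all $n\ge3$ and $d\ge1$,*
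$$\mathcal R\big(f_{\rm scan},\,C\log^C(nd)\,\rho_{\rm stat}\big)\le\frac1{nd},\qquad \mathcal R\big(f_{\rm poly},\,C\log^C(nd)\,\rho_{\rm comp}\big)\le\frac1{nd}.$$

The proof uses only that the entries of $Y-M$ are independent, centered and bounded by $2$. The steep cells produce the term $n^{1/3}d^{2/3}\wedge n^{2/3}\sqrt d$. The flat cells produce the computational term.

### 3.2 Informational lower bound.

**Theorem 3.2 (Minimax lower bound).** *For all $n\ge n_0$ and $d\ge1$,*
$$\inf_{f\ \mathrm{measurable}}\mathcal R\big(f,\ c\,\rho_{\rm stat}/\log^4n\big)\ge\frac15 .$$

As in the estimation lower bound of [3, 14], we stack about $n^{1/3}$ groups of experts on a staircase. In that construction, most misplaced rows cannot be identified, but their joint effect can be detected.

To hide this effect, we also randomize the null hypothesis. The columns take small steps at random places inside each group. Under the alternative, some of these steps have the wrong sign. The two laws of the step sizes share their first moments, following [7, 9].

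### 3.3 LD lower bound.

Let $\mathcal P_{\le D}$ be the set of polynomials of degree at most $D$ in the entries of $Y$.

**Theorem 3.3 (Fixed-degree lower bound).** *For all $n\ge n_0$, $d\ge1$ and $1\le D\le cn/\log(nd)$,*
$$\inf_{f\in\mathcal P_{\le D}}\mathcal R\big(f,\ c\,n^{11/20}\sqrt d\,D^{-9/20}\big)\ge\frac15 .$$

Here the staircase has about $(nD)^{1/5}$ groups. Each carries an independent sparse rank-one perturbation, as in sparse PCA [4]. Theorems 3.2 and 3.3 together give the following.

**Corollary 3.4.** *For $n\ge n_0$ and $D$ at most a fixed power of $\log(nd)$, every $f\in\mathcal P_{\le D}$ has risk at least $1/5$ at a separation equal to $\rho_{\rm comp}$ up to polylogarithmic factors.*

Indeed, if $D>cn/\log(nd)$, then $n$ is itself polylogarithmic in $nd$, and Theorem 3.2 suffices.

### 3.4 Comparison between validation and estimation.

The table gives the rates up to polylogarithmic factors.

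| Range of $d$ | Validation, statistical | Validation, computational | Estimation [3, 14] |
|---|---|---|---|
| $d\le n^{2/3}$ | $n$ | $n$ | $n$ |
| $n^{2/3}\le d\le n^{9/10}$ | $n$ | $n$ | $n^{2/3}\sqrt d$ |
| $n^{9/10}\le d\le n$ | $n$ | $n^{11/20}\sqrt d$ | $n^{2/3}\sqrt d$ |
| $n\le d\le n^{13/10}$ | $n^{1/3}d^{2/3}$ | $n^{11/20}\sqrt d$ | $n^{2/3}\sqrt d$ |
| $n^{13/10}\le d\le n^2$ | $n^{1/3}d^{2/3}$ | $n^{1/3}d^{2/3}$ | $n^{2/3}\sqrt d$ |
| $d\ge n^2$ | $n^{2/3}\sqrt d$ | $n^{2/3}\sqrt d$ | $n^{2/3}\sqrt d$ |

For $n=d$, the statistical and computational rates are $n^{3/4}$ and $n$ for detection. They are $n$ and $n^{21/20}$ for validation, and both are $n^{7/6}$ for estimation.

Our lower bounds concern one observation per entry, which is the main model of [3]. Two independent observations of each entry would give an unbiased estimator of $\|M-M^0\|_F^2$ for any fixed $M^0$, and this defeats the construction behind Theorem 3.3. We make no claim about optimal rates in that setting, nor for null hypotheses that tolerate a positive loss.

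## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 2.1.

If $g$ is non-increasing and $i<j$, then
$$(x_j-x_i)_+^2\le2(x_i-g_i)^2+2(x_j-g_j)^2. \tag{A.1}$$
Applying this to each column of $M$, with $g$ the corresponding column of $M^\downarrow$, gives the first claim.

For the second, write $M_i=M^\downarrow_{\sigma(i)}$ for a permutation $\sigma$. Go through the pairs $i<j$ with $\sigma(i)>\sigma(j)$ by decreasing weight. Keep each pair that is disjoint from those already kept. Let $y_i$ be the weight of the kept pair containing $i$, or $0$ if there is none. Every examined pair then has weight at most $y_i\vee y_j$.

The set $I_i=\{t\in[n]:\|M^\downarrow_t-M_i\|^2\le y_i\}$ is an interval containing $\sigma(i)$. For $i<j$ we have $\min I_i\le\max I_j$, because either $\sigma(i)<\sigma(j)$ or the two intervals intersect. Hence $t_j=\max_{i\le j}\min I_i$ is non-decreasing in $j$ and belongs to $I_j$.

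The matrix $B$ with rows $M^\downarrow_{t_j}$ is therefore isotonic, and $\|M-B\|_F^2\le\sum_iy_i$. The rearrangement inequality gives $\|M^\downarrow-B\|_F\le\|M-B\|_F$, as in [5, Lemma 2.1]. So $L(M)\le4\sum_iy_i$, which is eight times the total kept weight. ∎

### A.2 Two auxiliary lemmas.

**Lemma A.1.** *Let $\zeta$ be a vector of independent centered variables in $[-4,4]$. Let $P$ be a multilinear polynomial of degree at most $4$ whose squared coefficients sum to $v$. Then $\|P(\zeta)\|_{L^p}\le Cp^2\sqrt v$ for all $p\ge2$.*

*Proof.* The function $|P|^p$ is convex in each variable. Its expectation can thus only increase when the coordinates of $\zeta$ are replaced, one at a time, by uniform variables on $\{-4,4\}$. Bonami's inequality [13, Theorem 9.21] states that $\|g\|_{L^p}\le(p-1)^{k/2}\|g\|_{L^2}$ for a polynomial $g$ of degree $k$ in independent uniform signs. The claim follows. ∎

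The *oscillation* of a sequence is its maximum minus its minimum.

**Lemma A.2.** *Let $z=r+\xi\in\mathbb R^t$, where $z$ and $r$ have oscillation at most $R>0$. Let $g$ be the projection of $r$ on the non-increasing sequences. Assume that $|\langle\xi,r-g\rangle|\le\tau\delta(r)$, and that $|\sum_{i\in I}\xi_i|\le\tau\sqrt{|I|}$ for all intervals $I$. Then*
$$\delta^2(z)\ge\|\xi\|^2+\tfrac12\delta^2(r)-C\tau^2\big[1+(tR^2)^{1/3}\big].$$

*Proof.* Let $\hat g$ be the projection of $z$, and put $w=\hat g-g$. Isotonic projection does not increase the oscillation, so $w$ has total variation at most $2R$. Since $\|r-\hat g\|^2\ge\delta^2(r)+\|w\|^2$,
$$\delta^2(z)\ge\|\xi\|^2+\delta^2(r)-2\tau\delta(r)+\|w\|^2-2\langle\xi,w\rangle .$$

Split $[t]$ into $b=t\wedge\lceil(tR^2)^{1/3}\rceil$ non-empty intervals of length at most $2t/b$. Let $\bar w$ be obtained by averaging $w$ on each interval. By Cauchy–Schwarz, $|\langle\xi,\bar w\rangle|\le\tau\sqrt b\,\|w\|$.

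Summation by parts on each interval gives $|\langle\xi,w-\bar w\rangle|\le4R\tau\sqrt{2t/b}$. This inner product vanishes if $b=t$, so it is always at most $C\tau(tR^2)^{1/3}$. We conclude with $\|w\|^2-2\tau\sqrt b\|w\|\ge-\tau^2b$ and $2\tau\delta(r)\le\frac12\delta^2(r)+2\tau^2$. ∎

### A.3 Proof of Theorem 3.1.

Fix $M\in\overline{\mathbb C}_{\rm iso}$, and write $L=L(M)$ and $\varepsilon=Y-M$. Extend $M^\downarrow$ in the same way as $M$. Reflection preserves $\overline{\mathbb C}_{\rm iso}$, the loss, and the bound $|\varepsilon_{i,k}|\le2$. Both orientations are therefore handled by the same argument.

For a cell, put
$$r_i=|Q|^{-1/2}\sum_{k\in Q}M_{i,k},\qquad\xi_i=z_i-r_i,\qquad L_F=\sum_{i\in F}\|M_i-M_i^\downarrow\|^2 .$$
Any two rows of $M$ are comparable, so
$$(r_j-r_i)_+=|Q|^{-1/2}\sum_{k\in Q}(M_{j,k}-M_{i,k})_+ . \tag{A.2}$$

We construct an event of probability at least $1-1/(nd)$. On this event, both tests accept if $L=0$, and acceptance implies the required upper bound on $L$.

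**Step 1: The good event.** Hoeffding's inequality gives $\mathbb P(|\langle u,\varepsilon\rangle|>x\|u\|)\le2e^{-x^2/8}$. For $C_0$ large, a union bound shows that the following hold in all runs, with probability at least $1-1/(2nd)$.

- **(E1)** $\|\overline Y_P-\overline M_P\|_\infty\le\mu/4$ for all segments $P$.
- **(E2)** The average of $\varepsilon$ over any $N\times N$ submatrix is at most $\mu/4$ in absolute value.
- **(E3)** $|\xi_i|\le\tau$ for all cells and all $i\in W^*$.
- **(E4)** For all non-void cells, $(r_F,\xi_F)$ satisfies the two noise conditions of Lemma A.2.

For (E2), take $x=\tau\sqrt N$ and note that there are at most $((n+1)d)^N$ distinct sums. For (E3), condition on the rows outside $W^*$. For (E4), condition on the pilot rows. We keep this last conditioning in the rest of the step.

Expanding the squares gives $\|\xi_F\|^2-\widehat V=Z-V$, where
$$V=|Q|^{-1}\sum_{\rm twins}\|M_i-M_{i+1}\|_Q^2$$
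and
$$|Q|Z=\sum_{i\in F}\sum_{k\ne k'\in Q}\varepsilon_{i,k}\varepsilon_{i,k'}+2\sum_{\rm twins}\sum_{k\in Q}\big[\varepsilon_{i,k}\varepsilon_{i+1,k}-(M_{i,k}-M_{i+1,k})(\varepsilon_{i,k}-\varepsilon_{i+1,k})\big].$$
Each column of $M^\downarrow$ has total variation at most $1$, so $0\le V\le3+3L_F/|Q|$.

Over a family, $\sum Z$ is multilinear in $\varepsilon$, and its squared coefficients sum to at most $Cmh$. We apply Lemma A.1 with $p=C\log(nd)$ and Markov's inequality. With probability at least $1-1/(4nd)$:

- **(E5)** $|\sum Z|\le\tau^5\sqrt{mh}$ for all families.

Next consider a family of flat cells such that, in each cell,
$$\sum_{k\in Q}|M_{i,k}-M_{j,k}|\le\gamma:=12\tau\sqrt{2q}\qquad\text{for all }i,j\in F. \tag{A.3}$$
This property depends only on the pilot rows. Fix a cell and a pairing, and orient the pairs so that $G=\mathbb E[X]$ is non-negative. The matrix $G$ has at most $h$ rows, each of squared norm at most $\gamma$. Let $\Gamma$ be $G^\top G$ with its diagonal set to zero. Then $\|\Gamma\|_F^2\le\Phi(G)+h\gamma^2$.

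The difference $\Phi(X)-\Phi(G)$ is multilinear in the entries of $X-G$, which are independent. Its monomials are of six types.

| Entries in the monomial | Coefficient at most | Sum of squares, up to a constant |
|---|---|---|
| four | $4$ | $h^2q^2$ |
| three, with missing corner $(e,k)$ | $4G_{e,k}$ | $h^2q\gamma$ |
| $(e,k),(e',k')$ | $4G_{e,k'}G_{e',k}$ | $h^2\gamma^2$ |
| $(e,k),(e',k)$ | $4\gamma$ | $h^2q\gamma^2$ |
| $(e,k),(e,k')$ | $4\Gamma_{k,k'}$ | $h\Vert\Gamma\Vert_F^2$ |
| $(e,k)$ | $4(G\Gamma)_{e,k}$ | $h\gamma\Vert\Gamma\Vert_F^2$ |

The total is at most $C[\tau^3h^2q^2+\tau h\sqrt q\,\Phi(G)]$.

Let $\overline U$ be the average of $\Phi(G)$ over pairings. Split the family by the parity of the window index, so that the sets $F$ are disjoint within each half. Apply Lemma A.1 to each half for fixed pairings. Then average over the pairings, using the inequalities of Minkowski and Jensen:
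$$\Big\|\sum(U-\overline U)\Big\|_{L^p}\le Cp^2\Big[\tau^3mh^2q^2+\tau h\sqrt q\sum\overline U\Big]^{1/2}.$$
Take $p=C\log(nd)$ and use $\sqrt{xy}\le(x+y)/2$. With probability at least $1-1/(4nd)$:

- **(E6)** $|\sum(U-\overline U)|\le\frac12\sum\overline U+\tau^{10}\sqrt m\,hq$ for all families of flat cells satisfying (A.3).

From now on we assume (E1)–(E6). If (C2) holds, then in a non-void flat cell $z_{i_1}-2\tau\le z_i\le z_{i_0}+2\tau$ for $i\in F$. Hence
$$z_F\text{ and }r_F\text{ have oscillation at most }12\tau. \tag{A.4}$$
By (A.2), this implies (A.3).

**Step 2: The null hypothesis.** Let $M\in\mathbb C_{\rm iso}$. Checks (C1) and (C2) follow from (E1) and (E3). Since $\delta^2(z_F)\le\|\xi_F\|^2$, check (C3) follows from (E5).

For $j\in W^*$, we have $\beta_W^+-\mu/4\le M_j\le\beta_W^-+\mu/4$. Together with (E2), this gives (C4). It also shows that the entries of $G$ are at most $3\mu$, since $\Delta_{W,k}\le2\mu$ in a flat cell.

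Each block contains $N$ pairs. By (A.3), the $\ell_1$ decreases of $M$ on $Q$ across the complete blocks sum to at most $\gamma$. So the entries of $G$ sum to at most $N\gamma$, and
$$\Phi(G)\le\|G\|_F^4\le(3\mu N\gamma)^2\le C\tau^6q/\lambda^2 .$$
Now (E6) gives (C5), and both tests accept.

In the remaining steps, $M$ is arbitrary and (C1)–(C3) hold in all runs.

**Step 3: Consequences of (C1)–(C3).** A *local average* on an interval is a convex combination of vectors $\overline M_P$ and $\overline Y_P$, over segments $P$ in that interval. Examples are the mean of $M$ over $H$ consecutive rows, and its mean over the main rows of a union of blocks. By (C1) and (E1):

> $(*)$ A local average on an interval is at most $\mu$ plus any local average on an earlier, disjoint interval.

In particular, local averages on $W^*$ lie between $\beta_W^+-\mu$ and $\beta_W^-+\mu$.

Fix a length $h$ and a column $k$. Let $W_1<\dots<W_t$ be the windows with $k\in\mathrm{Act}(W)$ whose index lies in a given class modulo $17$. The intervals $W_s^*$, together with their adjacent blocks, are disjoint. Telescoping and $(*)$ give
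$$\sum_s\Delta_{W_s,k}\le5+t\mu\le5+\tfrac12\sum_s\Delta_{W_s,k}.$$
Write $v_W=\sum_{k\in\mathrm{Act}(W)}\Delta_{W,k}$. Summing over classes and columns yields
$$\sum_{|W|=h}v_W\le Cd,\qquad\sum_{|W|=h}|\mathrm{Act}(W)|\le Cd/\lambda. \tag{A.5}$$

By (C2) and (E3), in every cell,
$$r_j\le r_i+4\tau\qquad\text{for }i<j\text{ in }W^*. \tag{A.6}$$

Finally, let $R_F\ge1$ bound the oscillations of $z_F$ and $r_F$. Lemma A.2, (C3), (E5) and the bound on $V$ give, for every family,
$$\sum_{\rm cells}\delta^2(r_F)\lesssim\sqrt{mh}+\sum_{\rm cells}\Big[(hR_F^2)^{1/3}+\frac{L_F}q\Big]. \tag{A.7}$$

**Step 4: Distributing the loss among the cells.** Take the disjoint inverted pairs given by Lemma 2.1. A *$\lambda$-triple* $(i,j,k)$ consists of such a pair and a column with $M_{j,k}-M_{i,k}\ge\lambda$. For $x\in[0,1]$, we have $x^2\le4/d+4\sum_\lambda\lambda^2\mathbf 1\{x\ge\lambda\}$. Hence
$$L\le16n+32\sum_\lambda\lambda^2\,\#\{\lambda\text{-triples}\}. \tag{A.8}$$

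Fix $\lambda$. Let $\alpha_j^-$ be the mean of $M$ over $[j-3H,j-2H)$, and $\alpha_i^+$ its mean over $(i+2H,i+3H]$. We use the following terms.

- An entry $(j,k)$ is *high* if $M_{j,k}\ge\alpha^-_{j,k}+8\mu$.
- An entry $(i,k)$ is *low* if $M_{i,k}\le\alpha^+_{i,k}-8\mu$.
- A $\lambda$-triple $(i,j,k)$ is *close* if $(j,k)$ is not high and $(i,k)$ is not low.

Each entry belongs to at most one triple, and reflection turns low entries into high entries. So it suffices to count high entries and close triples. Any two rows are both main rows for some offset. In each run, we may therefore count only those that involve main rows alone.

A close triple satisfies $\alpha^-_{j,k}-\alpha^+_{i,k}\ge16\mu$. By $(*)$, this forces $j-i\le6H$. Let $W$ be the block of $j$. Both $\alpha_j^-$ and $\alpha_i^+$ are local averages on $W^*$, so $\Delta_{W,k}\ge14\mu$. Thus $k\in Q$ and $i,j\in F$ for the steep cell of $W$.

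For a cell and a main row $j\in W\cap[n]$, let $s_j$ be the number of $k\in Q$ such that $(j,k)$ is high. In a steep cell, add to $s_j$ the number of close triples $(i,j,k)$ with $i$ a main row. Put $s_j=0$ for the other rows. We claim that
$$\lambda s_j\lesssim\sqrt{|Q|},\qquad\sum_{j\in W\cap F}(\lambda s_j)^2\le C|Q|\,\delta^2(r_F), \tag{A.9}$$
where the second inequality concerns non-void cells.

For close triples, this follows from (A.2), (A.6) and (A.1), since the pairs are disjoint.

For high entries, let $I$ be the set of main rows of $W^-$. In a steep cell, $(*)$ gives $\overline M_I\le\alpha_j^-+\mu$. In a flat cell, $\alpha^-_{j,k}\ge\beta^+_{W,k}-\mu\ge\beta^-_{W,k}-3\mu$. So a high entry of a flat cell satisfies
$$M_{j,k}\ge\beta^-_{W,k}+5\mu, \tag{A.10}$$
and it exceeds every local average on $W^*$ by at least $4\mu$.

In both cases, $M_{j,k}\ge\overline M_{I,k}+4\mu$. By (A.2),
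$$\frac1{|I|}\sum_{i\in I}(r_j-r_i)_+\ge\frac{4\mu}{\sqrt{|Q|}}\,\#\{k\in Q:(j,k)\text{ is high}\}.$$
The first part of (A.9) follows from (A.6). For the second, square this inequality, apply Jensen's inequality and (A.1), and sum over $j$. Here we use $I\subset F$ and $|W\cap F|\le|I|$.

It remains to bound $\lambda^2\sum s_j$ over the cells of one run.

**Step 5: Steep cells.** Let $x$ be their total contribution and $m_0$ their number. Put $K=H\wedge n$ and $q_W=|\mathrm{Act}(W)|$. Each cell has at most $K$ rows with $s_j>0$. Moreover, $m_0K\le3n$ and $\lambda^2H\lesssim1$.

The first part of (A.9) and (A.5) give
$$x\lesssim\lambda K\sum_W\sqrt{q_W}\lesssim\big(\lambda n\sqrt d\big)\wedge\sqrt{nd/\lambda}\le n^{2/3}\sqrt d .$$

For a second bound, note that $F$ lies between the first and the last block of $W^*$. Averaging (A.6) over these two blocks and using $(*)$, we can take $R_F=2v_W/\sqrt{q_W}+10\tau$. Cauchy–Schwarz in each cell, (A.9) and (A.7) give
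$$x\lesssim\lambda\sqrt K\sum_W\Big[\sqrt{q_W/\lambda}+(q_Wv_W/\lambda)^{1/3}+\sqrt{L_F}\Big].$$
By Hölder's inequality, (A.5) and $\sum L_F\le7L$,
$$x\lesssim\sqrt{m_0Kd}+(\lambda^2K)^{1/6}(m_0K)^{1/3}d^{2/3}+\sqrt{m_0KL}\lesssim\sqrt{nd}+n^{1/3}d^{2/3}+\sqrt{nL}.$$
The smaller of the two bounds gives $x\lesssim\rho_{\rm stat}+\sqrt{nL}$.

**Step 6: Flat cells.** Let $s_j>0$ in a flat cell. By (A.10) and comparability, some row $i$ in the block before $W^-$ satisfies $M_i\le M_j$. Let $j'\in W$ be the last pilot row before $j$. By (C2) and (E3),
$$z_{j'}\ge z_j-2\tau\ge z_i-4\tau\ge z_{i_0}-6\tau .$$
So the cell is not void, and $j\in F\cup\{i_1+1,i_1+2\}$.

A run has $O(\log^2(nd))$ families of flat cells. Fix one. By (A.5) applied to the parent windows,
$$mh\le3n,\qquad q\le d,\qquad\lambda mq\le Cd,\qquad\lambda^{-2}\le h\le n. \tag{A.11}$$
By (A.9), the rows $i_1+1$ and $i_1+2$ contribute $\lesssim m\lambda\sqrt q\lesssim\sqrt{nd}$ in total. Let
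$$x=\lambda^2\sum_{\rm cells}\sum_{j\in W\cap F}s_j$$
be the remaining contribution. By (A.9), (A.7) and (A.4),
$$\sum_{\rm cells}\sum_{j\in W\cap F}(\lambda s_j)^2\lesssim q\big(\sqrt{mh}+mh^{1/3}\big)+L. \tag{A.12}$$

We also use the following observation. If all rows of a set $S\subset W$ have $s_j\ge s$, then (A.10) holds on $S\times T$ for some $T\subset Q$ of size $s$. Indeed, it suffices to take $s$ high columns of the coordinatewise smallest row of $S$.

**Step 7: Flat cells under (C4).** The rows with $s_j<N$ contribute at most $\lambda^2Nn\lesssim n$. By the observation, (E2) and (C4), each cell has fewer than $N$ rows with $s_j\ge N$. Since $\lambda^2N\lesssim1$, Cauchy–Schwarz and (A.12) give
$$x\lesssim n+\sqrt{mq\big(\sqrt{mh}+mh^{1/3}\big)}+\sqrt{mL}.$$
By (A.11), the quantity under the first root is at most $C(d/\lambda)(\sqrt n+nh^{-2/3})\le Cnd$. Hence $x\lesssim\rho_{\rm stat}+\sqrt{nL}$.

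**Step 8: Flat cells under (C5).** Cauchy–Schwarz over all $mh$ rows and (A.12) give
$$x\lesssim\sqrt{a_1+a_2}+\sqrt{nL},\qquad a_1=\lambda^2(mh)^{3/2}q,\quad a_2=\lambda^2m^2h^{4/3}q. \tag{A.13}$$

For a second bound, we extract a submatrix from each cell, in the spirit of [3, Section 2]. Sort the numbers $s_j$, $j\in W\cap F$, in decreasing order. For some $K$, the $K$-th value $s$ satisfies $Ks\ge\sum_{j\in W\cap F}s_j/(1+\log h)$. By the observation, (A.10) holds on a set $S\times T$ with $|S|=K$ and $|T|=s$.

If $K<8N$ or $s\le1$, then (A.9) gives $\lambda^2Ks\lesssim\sqrt q/\lambda+h$.

Otherwise, at least $(K-2N)(K-4N)\ge K^2/4$ ordered pairs of rows of $S$ lie in two distinct complete blocks. Let $j\in S$ lie in a complete block, and let $e=\{i,j\}$ be its pair in a uniformly random pairing. For $k\in T$, the entry $M_{j,k}$ exceeds the mean over the main rows of its block by at least $4\mu$. So $(M_{j,k}-M_{i,k})_+$ has expectation at least $4\mu$.

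These variables are all monotone functions of the rank of $i$, in the same direction. Chebyshev's association inequality thus shows that $G_{e,k}G_{e,k'}$ has expectation at least $(4\mu)^2$ for $k,k'\in T$.

The matchings of distinct blocks are independent, and all terms of $\Phi(G)$ are non-negative. Each $(e,e')$ arises from at most four ordered pairs of rows. Therefore $\overline U\ge c(\lambda^2Ks)^2$.

In all cases, the cell contributes $\lesssim\overline U^{1/2}+\sqrt q/\lambda+h$. By (C5) and (E6), $\sum\overline U\lesssim\sqrt m\,hq+mq/\lambda^2$. Summing over the cells with Cauchy–Schwarz,
$$x\lesssim\sqrt{b_1+b_2}+n,\qquad b_1=m^{3/2}hq,\quad b_2=m^2q/\lambda^2. \tag{A.14}$$

To combine (A.13) and (A.14), we bound each $a_i\wedge b_j$ by a weighted geometric mean:
$$a_1^{1/5}b_1^{4/5}=(mh)^{11/10}(\lambda m)^{2/5}q,\qquad a_1^{2/3}b_2^{1/3}=(mh)(\lambda m)^{2/3}q,$$
$$a_2^{3/11}b_1^{8/11}=(mh)^{12/11}(\lambda m)^{6/11}q,\qquad a_2^{3/4}b_2^{1/4}=(mh)(\lambda m)q .$$
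By (A.11), $(\lambda m)^\theta q\le Cd$ for every $\theta\in[0,1]$. All four quantities are thus at most $Cn^{11/10}d$. Hence $x\lesssim\rho_{\rm comp}+\sqrt{nL}$.

**Step 9: Conclusion.** Sum these bounds over families and runs, and insert the result in (A.8). If $f_{\rm scan}=0$, then $L\lesssim\rho_{\rm stat}+\sqrt{nL}$. Since $n\le\rho_{\rm stat}$, this gives $L\lesssim\rho_{\rm stat}$. In the same way, $f_{\rm poly}=0$ implies $L\lesssim\rho_{\rm comp}$. ∎

## Appendix B. Proofs of the lower bounds

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $Y$ under priors supported on $\mathbb C_{\rm iso}$ and on $\{M\in\overline{\mathbb C}_{\rm iso}:L(M)\ge\rho\}$. Since $f^2+(1-f)^2\ge1/2$,
$$\mathcal R(f,\rho)\ge\tfrac14\big[1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big]. \tag{B.1}$$

Both proofs use a staircase with $m$ levels, defined by
$$\lambda=\frac1{8m},\qquad\theta_g=(2(m-g)+1)\lambda\quad\text{for }g\in[m].$$
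The intervals $[\theta_g-\lambda,\theta_g+\lambda]$ tile $[0,1/4]$ in decreasing order.

### B.1 Proof of Theorem 3.2.

We treat the two terms of $\rho_{\rm stat}$ separately. In each case, we build two priors whose mixtures are within $1/10$ in total variation. The first is supported on $\mathbb C_{\rm iso}$. The second is supported on $\overline{\mathbb C}_{\rm iso}$ and gives probability at least $9/10$ to a large loss. Conditioning on this event changes its mixture by at most $1/10$, so (B.1) gives risk at least $1/5$.

**Step 1: The term $n$.** Let all columns but the first vanish. Under the null, the first column equals $1/2$. Under the alternative, its entries are independent and uniform on $\{0,1\}$. The two laws of $Y$ coincide.

For $n$ large, with probability at least $9/10$, at least $n/10$ of the pairs of rows $(2t-1,2t)$ carry the values $(0,1)$. Then $L\ge n/20$ by Lemma 2.1.

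**Step 2: Two laws with equal moments.** Let $J=\lceil2\log_2n\rceil$. By the extremal property of the Chebyshev polynomial $T_J$, every polynomial $P$ of degree at most $J$ satisfies
$$|P(-J^{-2})|\le T_J(1+2J^{-2})\sup_{[0,1]}|P|\le\cosh(2)\sup_{[0,1]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]$, of norm at most $4$, such that $\int P\,d\sigma=P(-J^{-2})$ for all such $P$.

Taking $P=1$ shows that the mass $\omega$ of $\sigma_+$ lies in $[1,5/2]$. Define the probability measures
$$\nu_0=\sigma_+/\omega,\qquad\nu_1=(\sigma_-+\text{unit mass at }-J^{-2})/\omega .$$
They have the same first $J$ moments. The first is supported on $[0,1]$. The second is supported on $[-1,1]$ and has mass at least $2/5$ at $-J^{-2}$.

**Step 3: The priors.** Set
$$m=\lceil n^{1/3}\rceil,\qquad b=\Big\lfloor d^{1/3}\wedge\frac n{2m}\Big\rfloor,\qquad t=\Big\lfloor\frac n{2mb}\Big\rfloor,\qquad p=\sqrt{b/d}.$$
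Then $bp\le1$, $2mbt\ge n/2$ and $2bt\lambda^2\le1/64$.

Split the first $2mbt$ rows into $m$ consecutive groups, and each group into $b$ consecutive *slabs* of $2t$ rows. The remaining rows of $M$ are zero. Slab $s$ of group $g$ receives a parameter $w_{g,s}$. These parameters are independent, with law $\nu_0$ under the null and $\nu_1$ under the alternative.

Independently for each group $g$ and column $k$, select at most one slab of the group, each with probability $p$. If none is selected, the column equals $\theta_g$ on the group. If slab $s$ is selected, the column equals:

- $\theta_g+\lambda$ on the earlier slabs;
- $\theta_g+\lambda w_{g,s}$ on the first half of slab $s$;
- $\theta_g-\lambda w_{g,s}$ on the second half of slab $s$;
- $\theta_g-\lambda$ on the later slabs.

Under the null, $M\in\mathbb C_{\rm iso}$. Under the alternative, $M$ is sorted by exchanging the two halves of every slab with $w_{g,s}<0$. So $M\in\overline{\mathbb C}_{\rm iso}$ and $L=8t\lambda^2J^{-4}\Xi$, where $\Xi$ counts the couples $(g,k)$ that select such a slab.

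With probability tending to one, there are at least $mb/5$ such slabs. Given the parameters, $\Xi$ is then a sum of independent Bernoulli variables with mean at least $mbdp/5\ge m/5$. By Chebyshev's inequality, $\Xi\ge mbdp/10$ with probability at least $9/10$ for $n\ge n_0$. In that case,
$$L\ge\frac{c\,n\lambda^2\sqrt{bd}}{J^4}\ge\frac{c}{\log^4n}\big(n^{1/3}d^{2/3}\wedge n^{2/3}\sqrt d\big).$$

**Step 4: Total variation.** We change the laws of the $mb$ parameters one at a time. Fix all of them in $[-1,1]$ except $w=w_{g,s}$. The groups are then independent, and only group $g$ depends on $w$. Its $d$ columns are i.i.d. with mass function
$$P_w=P_0+p(S_w-S_0).$$
Here $S_w(y)=\prod_i(1+a_i(w)y_i)/2$, and $a(w)$ is the mean vector when slab $s$ is selected. This is a polynomial in $w$, which we extend to complex $|w|\le2$. Its values still sum to $1$.

The law $P_0$ is a mixture of product laws $\Pi$ with means $a'_i\in[\theta_g-\lambda,\theta_g+\lambda]$. For each coordinate,
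$$\sum_{y=\pm1}\frac{|1+a_i(w)y|^2}{2(1+a_i'y)}=1+\frac{|a_i(w)-a_i'|^2}{1-a_i'^2}\le1+10\lambda^2 .$$
The factors of $S_w$ and $S_0$ agree outside slab $s$. Inside the slab, we compare each of them with $\Pi$ by the triangle inequality. This gives
$$\sum_y\frac{|S_w(y)-S_0(y)|^2}{\Pi(y)}\le(1+10\lambda^2)^{2bt}\cdot4\big[(1+10\lambda^2)^{2t}-1\big]\le\frac Cb .$$
By convexity of $x\mapsto1/x$, the same bound holds with $P_0$ in place of $\Pi$. Hence
$$\|P_w\|_1^2\le\sum_y\frac{|P_w(y)|^2}{P_0(y)}\le1+\frac{Cp^2}b=1+\frac Cd .$$
So $\|P_w^{\otimes d}\|_1\le C$ for $|w|\le2$. By Cauchy's formula, the coefficient of $w^j$ in $P_w^{\otimes d}$ has $\ell_1$ norm at most $C2^{-j}$.

The terms with $j\le J$ have the same integral under $\nu_0$ and $\nu_1$. Changing the law of one parameter therefore costs at most $C2^{-J}$ in total variation. The overall distance is at most $Cmb2^{-J}\le C/n\le1/10$. ∎

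### B.2 Proof of Theorem 3.3.

**Step 1: The prior.** Set
$$m=\lceil(nD)^{1/5}\rceil,\qquad h=2\Big\lfloor\frac n{2m}\Big\rfloor,\qquad s=\Big\lfloor\frac{\sqrt d}{4m^{1/4}}\Big\rfloor .$$
If $s=0$, then $n^{11/20}\sqrt d\,D^{-9/20}\le Cn$, and Step 1 of Section B.1 proves the claim. We thus assume $s\ge1$.

Split the first $mh\ge n/2$ rows into $m$ consecutive groups of size $h$. Let $M^0\in\mathbb C_{\rm iso}$ equal $\theta_g$ on group $g$ and zero on the remaining rows.

Draw independent uniform signs $u_i$ and independent uniform subsets $T_g\subset[d]$ of size $s$. For $i$ in group $g$, put
$$M_{i,k}=\theta_g+\lambda u_i\mathbf 1\{k\in T_g\}.$$
The remaining rows are zero. Then $M\in\overline{\mathbb C}_{\rm iso}$.

Let $\Omega$ be the event that at least $n/32$ pairs $(u_{2t-1},u_{2t})$ equal $(-1,1)$. By Hoeffding's inequality, $\mathbb P(\Omega^c)\le e^{-cn}$. On $\Omega$, Lemma 2.1 gives
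$$L\ge\frac{n\lambda^2s}{16}\ge c\,n\sqrt d\,m^{-9/4}\ge c\,n^{11/20}\sqrt d\,D^{-9/20}=:\rho .$$

**Step 2: Low-degree moments.** For $\mathcal E\subset[n]\times[d]$, define
$$\phi_{\mathcal E}=\prod_{(i,k)\in\mathcal E}\frac{Y_{i,k}-M^0_{i,k}}{\sqrt{1-(M^0_{i,k})^2}} .$$
The functions $\phi_{\mathcal E}$ with $|\mathcal E|\le D$ form an orthonormal basis of $\mathcal P_{\le D}$ under $\mathbb P_{M^0}$. Let
$$\mathrm{Adv}^2=\sum_{|\mathcal E|\le D}(\mathbb E\phi_{\mathcal E})^2,$$
where the expectation is under the prior of Step 1. Sets $\mathcal E$ that meet the remaining rows contribute zero, and the groups are independent. So $\mathrm{Adv}^2$ is at most the product of the corresponding sums for the $m$ groups.

Let $\mathcal E\ne\emptyset$ lie in one group and use exactly $t$ columns. Because of the signs, $\mathbb E\phi_{\mathcal E}=0$ unless every row contains an even number of elements of $\mathcal E$. In that case $2\le t\le D$ and
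$$(\mathbb E\phi_{\mathcal E})^2\le(2\lambda^2)^{|\mathcal E|}(s/d)^{2t}.$$
For a fixed set of $t$ columns, summing the first factor over an even subset in each row gives at most
$$\cosh(2t\lambda^2)^h\le\exp(2ht^2\lambda^4)\le2^t .$$
The last inequality uses $t\le D$ and $hD\lambda^4\le8^{-4}$.

Put $\kappa=s^2/d\le1/(16\sqrt m)$. There are at most $d^t/t!$ sets of $t$ columns, so the sum for one group is at most
$$1+\sum_{t\ge2}\frac{(2\kappa)^t}{t!}\le1+4\kappa^2 .$$
Therefore $\mathrm{Adv}^2\le\exp(4m\kappa^2)\le e^{1/64}$.

**Step 3: Conclusion.** Let $\mathbb E_1$ denote expectation under the prior conditioned on $\Omega$. We have $|\mathbb E_M\phi_{\mathcal E}|\le1$ on the support of the prior. So conditioning changes each moment by at most $2e^{-cn}$.

There are at most $(nd+1)^D$ moments. If the constant in $D\le cn/\log(nd)$ is small enough and $n\ge n_0$, the vector of conditioned moments has norm at most $6/5$. By Cauchy–Schwarz, every $f\in\mathcal P_{\le D}$ then satisfies
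$$\mathbb E_1[f]\le\tfrac65\,\mathbb E_{M^0}[f^2]^{1/2}.$$
It follows that
$$1=\mathbb E_1[f]+\mathbb E_1[1-f]\le\tfrac{11}5\sqrt{\mathcal R(f,\rho)},$$
and hence $\mathcal R(f,\rho)\ge25/121>1/5$. ∎
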